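# Exact Weighted Sobolev Approximation Rates for Shallow Networks with Rough Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdeljawad and Dittrich proved that shallow networks of width $N$ approximate spectral Barron functions at the rate $N^{-1/2}$ in weighted Sobolev spaces $W^{\ell,p}$, $2\le p<\infty$, for every activation with $\ell$ bounded and decaying derivatives. We determine how far this rate can be improved, and what replaces it at $p=\infty$. Suppose that the $\ell$-th derivative of the activation varies by at most $\phi(n)$ over distances $2^{-n}$, where $\phi$ decays at most polynomially. We show that the worst-case error has the exact order $N^{-1/2}\phi(\log N)$ for $p<\infty$, and $N^{-1/2}\int_{\log N}^N\phi(n)n^{-1/2}\,dn$ for $p=\infty$. Each lower bound holds for one fixed activation, all widths, unrestricted parameters and every smooth non-polynomial target. In particular, the exponent $1/2$ cannot be improved even for a Gaussian target in one dimension. For $\phi(n)=n^{-\theta}$, the rate $N^{-1/2}$ extends to $p=\infty$ exactly when $\theta>1/2$.

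## 1 Introduction

When neural networks serve as ansatz functions for partial differential equations, their error is measured in Sobolev norms. Singular sources and unbounded domains call for weighted versions of these norms. For shallow networks, the basic error estimate is the dimension-independent rate $N^{-1/2}$ of Barron (1993). Siegel and Xu (2020) extended it to $H^\ell$ and to general decaying activations.

Abdeljawad and Dittrich (2024, Theorems 3 and 4) proved this rate in $W^{\ell,p}(\omega;\mathcal U)$ for $2\le p<\infty$. They treat Muckenhoupt weights on bounded domains and decaying weights on $\mathbb R^d$. Their only requirement on the activation is $0\ne\varrho\in W^{\ell,\infty}(\langle\cdot\rangle^v;\mathbb R)$ for some $v>1$. Other estimates on unbounded domains are due to Neufeld and Schmocker (2024) and Abdeljawad and Cordero (2025).

This generality raises two questions. The first is whether the exponent $1/2$ can be improved. For more regular activations it can. Stratified sampling gains a power of $N$ (Makovoz, 1996; Klusowski and Barron, 2018), and one additional derivative of $\varrho$ suffices for such a gain (Siegel and Xu, 2020). Smooth activations approximate smooth targets faster than any power of $N$ (Mhaskar, 1996).

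The second question concerns $p=\infty$, which Abdeljawad and Dittrich exclude because Maurey's argument needs a space of type 2. Uniform estimates are known under structural assumptions on the activation (Yukich et al., 1995; Siegel, 2023; Liao et al., 2025). For abstract dictionaries, uniform convergence can be arbitrarily slow (Donahue et al., 1997).

The lower bounds known to us answer neither question. They restrict the outer weights (Siegel and Xu, 2021), use the algebraic form of the activation (Siegel, 2023; Liao et al., 2025), or exploit the limited smoothness of a worst-case target (Maiorov, 1999). Here the obstruction is the roughness of the activation itself.

### 1.1 Contributions and Discussion

Throughout, $\log=\log_2$ and $\langle x\rangle=1+|x|$. A *gauge* is a non-increasing function $\phi:[0,\infty)\to(0,1]$ that equals $1$ on $[0,1]$, tends to $0$, and for which $n^\beta\phi(n)$ is non-decreasing for some $\beta\ge1$.

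Let $\mathcal A^\ell_{\phi,v}$ be the set of non-zero $\varrho\in C^\ell(\mathbb R)$ such that
$$
|\varrho^{(j)}(t)|\lesssim\langle t\rangle^{-v}\quad(j\le\ell),\qquad
|\varrho^{(\ell)}(s)-\varrho^{(\ell)}(t)|\lesssim\langle t\rangle^{-v}\phi(n)\quad(|s-t|\le2^{-n},\ n\ge0).
$$
For $N\ge2$, put
$$
D_{N,p}=\frac{\phi(\log N)}{\sqrt N}\quad(p<\infty),\qquad
D_{N,\infty}=\frac1{\sqrt N}\int_{\log N}^N\frac{\phi(n)}{\sqrt n}\,dn .
$$
Let $E_N(f)$ be the distance in $W^{\ell,p}(\omega;\mathcal U)$ from $f$ to the set of all networks of width $N$ with activation $\varrho$.

**Theorem 1 (Exact Order).** *Let $d\ge1$, $\ell\ge0$, $2\le p\le\infty$, $1<r\le v$, and let $\phi$ be a gauge. Let $\mathcal U\subseteq\mathbb R^d$ be open, and let $\omega$ be a weight that is locally bounded away from zero, with $\langle\cdot\rangle^r\omega\in L^p(\mathcal U)$.*

*(i) For every $\varrho\in\mathcal A^\ell_{\phi,v}$, every $f\in\mathcal B_{\ell+r}$ and every $N\ge2$,*
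$$E_N(f)\lesssim D_{N,p}\,\|f\|_{\mathcal B_{\ell+r}}.$$

*(ii) There is a compactly supported $\varrho\in\mathcal A^\ell_{\phi,v}$ with the following property. If $f\in\mathcal B_{\ell+r}$ has a derivative of order $\ell+1$ that does not vanish identically on $\mathcal U$, then there is $c_f>0$ such that*
$$E_N(f)\ge c_f\,D_{N,p}\qquad\text{for all }N\ge2 .$$

The hypotheses cover both settings of Abdeljawad and Dittrich. In the first, $\mathcal U$ is bounded and $\omega\in L^p(\mathcal U)$. In the second, $\omega=\langle\cdot\rangle^{-u}$ with $(u-r)p>d$. If $\mathcal U=\mathbb R^d$, part (ii) applies to every non-zero $f\in\mathcal B_{\ell+r}$.

For the modulus of continuity $(\log 1/h)^{-\theta}$, that is, $\phi(n)=\min\{1,n^{-\theta}\}$, the exact orders are as follows.

| | $0<\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
|---|---|---|---|
| $2\le p<\infty$ | $N^{-1/2}(\log N)^{-\theta}$ | $N^{-1/2}(\log N)^{-1/2}$ | $N^{-1/2}(\log N)^{-\theta}$ |
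| $p=\infty$ | $N^{-\theta}$ | $N^{-1/2}\log N$ | $N^{-1/2}(\log N)^{1/2-\theta}$ |

**Corollary 2 (Limits of the Rate $N^{-1/2}$).** *Consider the setting of Theorem 1.*

*(i) Let $p<\infty$ and $0<\epsilon_N\to0$. There is a non-zero $\varrho\in C_c^\ell(\mathbb R)$ such that $E_N(f)\ge c_f\,\epsilon_NN^{-1/2}$ for all $N\geq2$ and all targets in Theorem 1(ii).*

*(ii) Let $p=\infty$. Then $E_N(f)=O(N^{-1/2})$ holds for all $\varrho\in\mathcal A^\ell_{\phi,v}$ and all $f\in\mathcal B_{\ell+r}$ if and only if $\sup_N\int_{\log N}^N\phi(n)n^{-1/2}dn<\infty$.*

For (i), we may assume $\epsilon_N\le\epsilon_2=1$ and use the gauge $\phi(n)=\sup_{N\ge2}\epsilon_N\min\{1,(\log N)/n\}$. Part (ii) is immediate.

The upper bound combines known techniques: the integral representation of Siegel and Xu, reweighted as by Abdeljawad and Dittrich, stratified sampling, and the chaining method of Dudley (1967). Our main contribution is the lower bound. It rests on Theorem 5, which says that for a suitable activation a network cannot vary between two points without oscillating near one of them. The difficulty is that neurons may nearly coincide and carry huge weights of opposite signs. They may also use tiny slopes to magnify any part of the activation.

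Theorem 1 describes the worst activation in a class, and our extremal activations are artificial. Hölder moduli are not given by gauges, so the lower bounds say nothing about them. Constants may depend on $d$.

## 2 Preliminaries

### 2.1 Function Spaces and Networks

The norm of $W^{\ell,p}(\omega;\mathcal U)$ is $\big(\sum_{|\alpha|\le\ell}\|\omega\,\partial^\alpha f\|_{L^p(\mathcal U)}^p\big)^{1/p}$, with a maximum for $p=\infty$. The spectral Barron space $\mathcal B_s$ consists of the real $f\in L^1(\mathbb R^d)$ with $\|f\|_{\mathcal B_s}=\int\langle\xi\rangle^s|\hat f(\xi)|\,d\xi<\infty$. We use the unitary Fourier transform. Networks of width $N$ form the set
$$
\Sigma_N(\varrho)=\Big\{\sum_{j=1}^Na_j\varrho(w_j\cdot x+b_j):\ a_j,b_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.
$$
The *slope* of $t\mapsto wt+b$ is $|w|$.

A gauge satisfies $\phi(an)\ge a^{-\beta}\phi(n)$ for $a\ge1$. Hence $\phi(n)\ge n^{-\beta}$ for $n\ge1$, and $ND_{N,p}\to\infty$. Also, $D_{aN,p}\gtrsim D_{N,p}$ for each fixed integer $a\geq1$.

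### 2.2 Probabilistic Inequalities

**Lemma 3 (Bounded Differences; McDiarmid, 1989).** *Let $Z$ be a function of independent random variables that changes by at most $\Delta_i$ when the $i$-th variable is changed. With $\Delta^2=\sum\Delta_i^2$,*
$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2e^{-2t^2/\Delta^2}.$$

It follows that $\mathbb E|Z-\mathbb EZ|^p\lesssim_p\Delta^p$. Moreover, the expected maximum of $M\ge2$ such deviations is $O(\Delta\sqrt{\log M})$.

The next lemma uses the blocking argument of Montgomery-Smith (1990).

**Lemma 4 (Large Rademacher Sums).** *For independent uniform signs $\varepsilon_i$, $y\in\mathbb R^M$ and $n\in\mathbb N$,*
$$\mathbb P\Big(\sum_i\varepsilon_iy_i\ge\frac{\|y\|_1}{2\sqrt{\lceil M/n\rceil}}\Big)\ge16^{-n}.$$

*Proof.* Split the indices into at most $n$ groups of size at most $\lceil M/n\rceil$. The sum $X$ over a group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge\frac12(\mathbb EX^2)^{1/2}$ with probability at least $3/32$. Now use independence and the Cauchy–Schwarz inequality. ∎

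We also use *greedy selection*. Suppose that, under a symmetric relation, each point conflicts with a set of measure at most $a$. Then a set of measure $b$ contains at least $b/a$ points without mutual conflicts.

### 2.3 Complementary Sequences

The Golay–Rudin–Shapiro words (Rudin, 1959; Golay, 1961) are defined by
$$P_0=Q_0=(1),\qquad P_{s+1}=(P_s,Q_s),\qquad Q_{s+1}=(P_s,-Q_s).$$
By the parallelogram law, the polynomials with these coefficients satisfy $|P_s(z)|^2+|Q_s(z)|^2=2^{s+1}$ for $|z|=1$. We need two consequences.

First, choose one of the two words, a global sign and a cyclic shift, independently and uniformly. The entries of the resulting *random Golay word* have mean zero. They are pairwise uncorrelated, because the periodic autocorrelations of $P_s$ and $Q_s$ cancel at every non-zero lag.

Second, every segment of $P_s$ or $Q_s$ has sum $O(2^{s/2})$. Indeed, each initial segment splits into words $\pm P_i$, $\pm Q_i$ with distinct $i\le s$.

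## 3 Oscillation Results for Networks with Rough Activations

In this section $d=1$ and $p\in\{2,\infty\}$. Implied constants depend only on $\beta$. For an interval $I$, write
$$\operatorname{osc}_p(g;I)=\inf_{c\in\mathbb R}\|g-c\|_{L^p(I,\,dt/|I|)}.$$

**Theorem 5 (Oscillation Inequality).** *For each $p\in\{2,\infty\}$ there is a function $\sigma$, supported in $[0,1]$ and belonging to $\mathcal A^0_{\phi,v}$ for all $v$, with the following property. Let $N$ be sufficiently large and $\delta=N^{-3}$. For every $g\in\Sigma_N(\sigma)$ there is a set $\mathcal G\subset[0,1-\delta]$ of measure at least $1-5/N$ such that, for all $t_0,t_1\in\mathcal G$,*
$$
\operatorname{osc}_p(g;[t_0,t_0+\delta])+\operatorname{osc}_p(g;[t_1,t_1+\delta])\gtrsim D_{N,p}\,|g(t_0)-g(t_1)| .
$$

Sections 3.1 and 3.2 are common to both values of $p$. The proof is completed in Section 3.3 for $p=2$ and in Section 3.4 for $p=\infty$.

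### 3.1 Construction of the Activations

Put $\eta=1/32$, and choose $J\in\mathbb N$ so that $K=2^{1/J}$ satisfies $K^\beta\le1+\eta$. Set
$$n_k=K^k,\qquad h_k=2^{-n_k},\qquad q=3J,$$
so that $h_{k-q}=h_k^{1/8}$. The points $ih_k$, $i\in\mathbb Z$, are the *nodes of level $k$*. A node is *interior* if it lies in $[h_k,1-h_k]$. Let $\sigma_k$ be the piecewise linear function with values $\varepsilon_{k,i}$ at these nodes, and let
$$\sigma=\sum_{k\ge0}c_k\sigma_k,\qquad c_k=\Phi_k-\Phi_{k+1}.$$
The numbers $\Phi_k$ and $\varepsilon_{k,i}$ depend on $p$.

- **Model for $p=\infty$.** Let $\Phi_k=\phi(n_k)$. Interior nodes carry independent uniform signs, and all other nodes carry $0$.
- **Model for $p=2$.** Let $\Phi_k$ be $\phi(n_k)$ rounded down to a power of $2$. The non-zero $c_k$ are then $\frac12,\frac14,\dots$. Divide the nodes of level $k$ into consecutive blocks of $2^{\lfloor n_k/2\rfloor}$ nodes. Blocks consisting of interior nodes carry independent random Golay words, and all other blocks carry $0$.

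In both models the levels are independent, $\sum c_k=1$, $|\sigma_k|\le1$, and $\sigma_k$ is $2/h_k$-Lipschitz. Splitting the series at $n_k=n/2$ gives
$$|\sigma(s)-\sigma(t)|\le2^{1-n/2}+2\phi(n/2)\lesssim\phi(n)\qquad(|s-t|\le2^{-n}).$$
Since $\mathbb E\sigma(1/2)^2>0$, we have $\sigma\neq0$ with positive probability. We fix a non-zero realization that satisfies Lemma 7 if $p=2$, and Lemmas 8 and 10 if $p=\infty$.

Every non-negative non-decreasing sequence $(x_k)$ satisfies
$$\sum_kc_kx_{k+1}\le\vartheta\sum_kc_kx_k, \tag{1}$$
where $\vartheta=2$ for $p=2$ and $\vartheta=1+\eta$ for $p=\infty$. It suffices to check this for $x_k=\mathbf 1_{k\ge i}$, where it follows from $\Phi_{i-1}\le\vartheta\Phi_i$.

### 3.2 Clusters of Neurons

Up to an additive constant, $g=\sum_ja_j\,\sigma\circ\lambda_j$ with at most $N$ distinct non-constant maps $\lambda_j(t)=w_jt+b_j$. The equations $\lambda_j=0$, $\lambda_j=1$ and $\lambda_i=\lambda_j$ ($i\neq j$) have at most $N^2$ solutions in total. Let $\mathcal G$ consist of the points of $[0,1-\delta]$ at distance at least $2\delta$ from all of them. Then $|\mathcal G|\ge1-5/N$.

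Fix $t_0,t_1\in\mathcal G$, and for $\nu=0,1$ put
$$I_\nu=[t_\nu,t_\nu+\delta],\qquad\mathcal J_\nu=\{j:\lambda_j(I_\nu)\subset(0,1)\}.$$
If $j\notin\mathcal J_\nu$, every $\sigma_k\circ\lambda_j$ vanishes on $I_\nu$. We therefore discard the indices outside $\mathcal J_0\cup\mathcal J_1$. When working on $I_\nu$ alone, we ignore those outside $\mathcal J_\nu$. The *type* of $j$ is $\{\nu:j\in\mathcal J_\nu\}$.

For $t\in I_0\cup I_1$ we have
$$
\operatorname{dist}(\lambda_j(t),\{0,1\})\ge\delta|w_j|,\qquad|w_j|\le\frac1\delta,\qquad|\lambda_i(t)-\lambda_j(t)|\ge\frac\delta2\|\lambda_i-\lambda_j\|_{L^\infty[0,1]}. \tag{2}
$$
The last inequality follows from $|\lambda_i(t)-\lambda_j(t)|\ge\delta|w_i-w_j|$.

Let $k_1$ be the least $k$ with $n_k\ge A_1\log N$, and put $k_2=k_1+q$. Here $A_1$ is a large constant depending only on $\beta$. By choosing $A_1$ large, we can make both $h_k$ and $h_k/h_{k-1}$ smaller than any prescribed power of $1/N$ for all $k\ge k_1$. We do so without further comment.

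For $k\ge k_1$, define a graph $\Gamma_k$ on the indices and one extra vertex $*$:

- join $i$ to $j$ if they have the same type and $\|\lambda_i-\lambda_j\|_{L^\infty[0,1]}\le h_k$;
- join $j$ to $*$ if $|w_j|\le h_k$.

The components not containing $*$ are the *clusters* of level $k$, and they form the family $\mathcal C_k$. Each of them is a disjoint union of clusters of level $k+1$.

If $j\in C\in\mathcal C_k$, $i\notin C$ and $t\in I_0\cup I_1$, then
$$|w_j|>h_k,\qquad\operatorname{dist}\big(\lambda_j(t),\{0,1,\lambda_i(t)\}\big)\ge\delta^2h_k/2. \tag{3}$$
For equal types this is immediate from (2). For different types, $0$ or $1$ lies between $\lambda_i(t_\nu)$ and $\lambda_j(t_\nu)$ for some $\nu$. Then $\|\lambda_i-\lambda_j\|_\infty\ge\delta h_k$, and (2) applies again.

In each cluster $C$, choose an index $j_C$ of smallest slope. Write $\lambda_C$ and $w_C$ for its parameters, and put $a_C=\sum_{j\in C}a_j$. For a set $S$ of indices, let
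$$M_k(S)=\sum_{C\in\mathcal C_k,\ C\subset S}|a_C| .$$
This is non-decreasing in $k$. We write $M_k$ when $S$ contains all indices, and put $M_k=M_{k_1}$ for $k<k_1$. With $k^+=\max\{k+1,k_1\}$, define
$$
T=\sum_{k\ge0}c_kM_k,\qquad G=\sum_{k\ge0}c_k\sum_{C\in\mathcal C_{k^+}}a_C\,\sigma_k\circ\lambda_C .
$$
By (1), the coefficients $c_ka_C$ of $G$ have absolute sum at most $2T$.

**Lemma 6 (Merging).** *Any two values of $g-G$ on $I_0\cup I_1$ differ by at most $T/N$. In particular, $|g(t_0)-g(t_1)|\le5T$.*

*Proof.* Since $M_i\le T/\Phi_i\le2Tn_i^\beta$, for large $A_1$ we have
$$\sum_{i\ge k_1}4N\frac{h_i}{h_{i-1}}M_{i+1}\le8NT\sum_{i\ge k_1}2^{-(1-1/K)n_i}n_{i+1}^\beta\le\frac TN. \tag{4}$$

Fix $k$ and $s,t\in[0,1]$. Put $F(j)=\sigma_k(\lambda_j(t))-\sigma_k(\lambda_j(s))$ and $F(*)=0$. Along an edge of $\Gamma_i$, the function $F$ changes by at most $4h_i/h_k$.

Let $\pi_ij=j_C$ if $j\in C\in\mathcal C_i$, and $\pi_ij=*$ otherwise. Connected vertices are joined by a path of at most $N$ edges. Hence, for $i\ge k^+$,
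$$
\Big|\sum_ja_j\big(F(\pi_{i+1}j)-F(\pi_ij)\big)\Big|
=\Big|\sum_{C\in\mathcal C_{i+1}}a_C\big(F(j_C)-F(\pi_ij_C)\big)\Big|
\le4N\frac{h_i}{h_{i-1}}M_{i+1}.
$$
For large $i$ we have $\pi_ij=j$. Sum over $i\ge k^+$ using (4), and then over $k$ with the weights $c_k$. ∎

Since $ND_{N,p}\to\infty$, Theorem 5 now reduces to the inequality
$$\Omega_p:=\operatorname{osc}_p(G;I_0)+\operatorname{osc}_p(G;I_1)\gtrsim D_{N,p}\,T, \tag{5}$$
in which we may assume $T>0$.

We record one more estimate. For every bounded, non-negative, non-decreasing sequence $(x_k)$, Chebyshev's sum inequality and (1) give
$$\sum_kc_kx_kM_{k-q}\ge2^{-q}\,T\sum_kc_kx_k. \tag{6}$$

### 3.3 Oscillation in $L^2$

Independent signs would contain every finite pattern at some deep level. A neuron of tiny slope could then imitate the oscillations of the others. Golay words have too few short segments for this, as the next proof shows.

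**Lemma 7 (Near-Orthogonality).** *In the model for $p=2$, almost surely the following holds for all large $k$. Let $\lambda,\lambda':[0,1]\to[0,1]$ be affine, let $\lambda$ have slope at least $h_k^{1/4}$, and let $k'\ge0$. Then each of the integrals*
$$\int_0^1\sigma_k\circ\lambda\,dt,\qquad\int_0^1(\sigma_k\circ\lambda)(\sigma_{k'}\circ\lambda')\,dt$$
*differs by at most $h_k^{1/32}$ from its expectation, computed for fixed $\lambda,\lambda'$.*

*Proof.* Write $h=h_k$, and round $\lambda(0),\lambda(1)$ down to multiples of $h^{11}$. A block of level $k$ influences $\sigma_k$ on an interval of length at most $2h^{1/2}$, where $\lambda$ spends time $O(h^{1/4})$. Each point is influenced by at most two blocks. For a function $|u|\le1$ independent of level $k$, Lemma 3 therefore gives
$$\mathbb P\Big(\Big|\int_0^1(\sigma_k\circ\lambda)\,u\Big|>\tfrac12h^{1/32}\Big)\le2\exp(-ch^{-3/16}). \tag{7}$$
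The choice $u=1$ handles the first integral. For the second, we distinguish two cases.

*Case 1: $n_{k'}\le10n_k$.* Round $\lambda'$ in the same way. The integral and its expectation change by $O(h)$, and only $h^{-O(1)}$ configurations remain. If $k'\ne k$, apply (7).

If $k'=k$, call a block *heavy* if $\lambda'$ spends time at least $h^{1/8}$ in its interval. There are at most $2h^{-1/8}$ heavy blocks, and $\lambda$ spends total time $O(h^{1/8})$ in them. Conditioning on them thus changes the expectation by $O(h^{1/8})$. The other blocks have influences $O(h^{1/8})$ with bounded sum. By Lemma 3, a further deviation of $\frac12h^{1/32}$ has probability at most $2\exp(-ch^{-1/16})$.

*Case 2: $n_{k'}>10n_k$.* The expectation is zero. Let $s=\lceil4n_k\rceil$. A segment of at most $2^s$ consecutive values $\varepsilon_{k',i}$ meets at most two blocks. Within each block it is either zero or a segment of a concatenation of two words from $\{\pm P_s,\pm Q_s\}$. Hence its sum is $O(2^{s/2})$. Moreover, the segments of length $2^s$ belong to a deterministic list of $O(8^s)$ words that does not depend on $k'$.

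Suppose that $\lambda'$ has slope at most $2^{s-1}h_{k'}$. Then $\sigma_{k'}\circ\lambda'$ is an affinely reparametrized piece of the linear interpolant of a listed word. These functions have a deterministic $h$-net of size $h^{-O(1)}$ in the uniform norm. We apply (7) to each element of the net.

If the slope is larger, the bound on segment sums gives $\big|\int_0^t\sigma_{k'}\circ\lambda'\big|\lesssim2^{-s/2}\le h^2$ for all $t\in[0,1]$. Integration by parts against the $2/h$-Lipschitz function $\sigma_k\circ\lambda$ bounds the integral by $O(h)$.

The total failure probability is at most $h^{-O(1)}\exp(-ch^{-1/16})$, which is summable in $k$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of (5) for $p=2$.* Apply (6) with $x_k=\mathbf 1_{k\ge k_2}$. For some $\nu$ we obtain
$$T':=\sum_{k\ge k_2}c_kM_{k-q}(\mathcal J_\nu)\gtrsim\phi(\log N)\,T .$$
We work in $L^2(I_\nu,dt/\delta)$ and test $G$ against the following part of itself:
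$$H=\sum_{k\ge k_2}c_k\sum_{C\in\mathcal C_{k-q}}\ \sum_{C'\in\mathcal C_{k+1},\,C'\subset C}a_{C'}\,\sigma_k\circ\lambda_{C'} .$$

Let $\Xi^2=\mathbb E\|H\|^2$, where the expectation is over the node values and all network parameters are frozen. By (3), at each $t$ the terms of level $k$ belonging to one $C\in\mathcal C_{k-q}$ use only nodes in non-zero blocks. No other term of $G$ uses these nodes at that $t$. Since the node values are uncorrelated, $\mathbb E(G,H)=\Xi^2$.

Let $N_{k,C}$ be the number of clusters $C'\in\mathcal C_{k+1}$ contained in $C$. At each $t$, the corresponding terms use at most $2N_{k,C}$ nodes, with coefficients that sum to $c_ka_C$. Therefore
$$\Xi^2\ge\sum_{k\ge k_2}\ \sum_{C\in\mathcal C_{k-q},\,C\subset\mathcal J_\nu}\frac{c_k^2a_C^2}{2N_{k,C}}. \tag{8}$$

For each set $C$, keep only the pair $(k,C)$ in (8) with the least $k$ such that $c_k\ne0$. The non-zero $c_k$ halve successively, so the kept pairs satisfy $\sum c_k|a_C|\ge T'/2$.

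Any two clusters are nested or disjoint, so at most $2N$ distinct sets occur as clusters. If $N_{k,C}\ge2$, each $C'$ counted by $N_{k,C}$ first occurs as a cluster at a level in $(k-q,k+1]$. A given set $C'$ is therefore counted by at most $q+1$ such pairs. It follows that $\sum N_{k,C}\le2N(q+2)$ over the kept pairs. By (8) and the Cauchy–Schwarz inequality,
$$\Xi\gtrsim T'/\sqrt N\gtrsim D_{N,2}\,T .$$

After $I_\nu$ is rescaled to $[0,1]$, the terms of level $k$ in $H$ have slope at least $\delta h_k^{1/8}\ge h_k^{1/4}$. Since $h_k^{1/32}\le N^{-2}$, Lemma 7 applied term by term gives
$$(G,H)=\Xi^2+O(T^2/N^2),\qquad\|H\|^2=\Xi^2+O(T^2/N^2),\qquad(1,H)=O(T/N^2).$$
The mean $\bar G$ satisfies $|\bar G|\le2T$, and $T/N=o(\Xi)$. Thus, for large $N$,
$$\operatorname{osc}_2(G;I_\nu)\ge\frac{(G-\bar G,H)}{\|H\|}\ge\frac\Xi2 .\qquad∎$$

### 3.4 Oscillation in $L^\infty$

We now use the model for $p=\infty$. At levels with $n_k\gg N$, we can align the signs of essentially all clusters. At coarser levels we can align only the fraction
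$$\mu_k=\min\{1,\sqrt{n_k/N}\}$$
of their mass. We treat the fine levels first.

**Lemma 8 (Prescribed Signs).** *Almost surely, the following holds for all large integers $m$. Consider at most $m/14$ triples $(k,\lambda,e)$, where $n_k\le m^2$, $e=\pm1$, and $\lambda:[0,1]\to[10h_k,1-10h_k]$ is affine with slope at least $2^mh_k$. Suppose that $|\lambda-\lambda'|\ge10h_k$ on $[0,1]$ for any two triples of the same level $k$ and opposite signs. Then there is $t\in[0,1]$ such that $\sigma_k=e$ on $[\lambda(t)-h_k,\lambda(t)+h_k]$ for every triple.*

*Proof.* Obtain $\tilde\lambda$ by rounding $\lambda(0)$ and $\lambda(1)$ to the nearest multiples of $h_k$. This leaves $2^{O(m^3)}$ configurations. Fix one of them.

Call $t$ *successful* if, for every triple, all nodes of level $k$ within $3h_k$ of $\tilde\lambda(t)$ carry the sign $e$. A successful point has the required property. The prescriptions are consistent and concern at most $m/2$ interior nodes, so each $t$ succeeds with probability at least $2^{-m/2}$.

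A given $t$ shares a node with a set of points $t'$ of measure at most $(m/14)^2\cdot12\cdot2^{1-m}\le m^22^{-m}$. Greedy selection gives $2^m/m^2$ independent trials. They all fail with probability at most $\exp(-2^{m/2}/m^2)$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

Let $m_*=A_0N$, where $A_0\ge1$ is a large constant depending only on $\beta$. Call $C\in\mathcal C_k$ *fast* if $2^{-m_*}|w_C|>h_k$. By (2), this forces $n_k\ge m_*/2$.

Let $S_k$ be the union of the fast clusters of level $k$, and let $X_k=M_k(S_k)$. For $k<k_1$ put $S_k=\emptyset$ and $X_k=0$. Subclusters of fast clusters are fast, so $S_k$ and $X_k$ increase with $k$. Define
$$V=\sum_kc_kX_{k-1}.$$

**Lemma 9 (Fine Levels).** *We have $V\le4\Omega_\infty+2T/N$.*

*Proof.* Consider the pairs $(k,C)$ for which $C\in\mathcal C_{k-1}$ is fast and $C\subset\mathcal J_\nu$. Choose $\nu$ so that these pairs satisfy $\sum c_k|a_C|\ge V/2$. Rescale $[t_\nu,t_\nu+2^{-m_*}]$ to $[0,1]$. For $j\in C$, the new slope of $\lambda_j$ is $2^{\gamma(k,j)}h_k$, where
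$$(1-1/K)\,n_k\le\gamma(k,j)\le n_k .$$
Since $|w_C|\le|w_j|\le|w_C|+2Nh_{k-1}\le2|w_C|$, we also have $0\le\gamma(k,j)-\gamma(k,j_C)\le1$.

Assign to each pair the integer $z=\lfloor\log_4\gamma(k,j_C)\rfloor$. We *skip* the pairs whose $z$ lies in one residue class modulo $32$. By (1), this class can be chosen so that
$$V':=\sum_{\text{skipped}}c_kM_{k+1}(C)\le\frac1{32}\sum_kc_kX_{k+1}\le\frac V{16}.$$

For $y$ in the skipped class, *stage $y$* consists of the pairs with $y<z<y+32$. Put $m=m(y)=2\cdot4^y$. In this stage,
$$2m\le\gamma(k,j)\le m(y+32),\qquad\text{and hence}\qquad2m\le n_k\le\frac{4^{32}m}{1-1/K}.$$
A stage therefore contains a bounded number of levels, and $O(N)$ triples $(k,\lambda_j,\operatorname{sgn}a_C)$ with $j\in C$. Here $\operatorname{sgn}0=1$. In a non-empty stage, $m\gtrsim n_k\ge A_0N/2$. For large $A_0$ and $N$, there are thus at most $m/14$ triples, and $n_k\le m^2$.

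By (3), Lemma 8 applies on every interval of length $2^{-m(y)}$, after rescaling. It yields a closed subinterval of length $2^{-m(y+32)}$ on which $\sigma_k\circ\lambda_j=\operatorname{sgn}a_C$ for all triples of the stage.

Run through the stages, starting with the first non-empty one and shrinking arbitrarily at empty ones. The nested intervals contain a point $t^+$ at which all these equalities hold. The opposite signs give a point $t^-$.

Each contributing term $c_ka_{C'}\sigma_k\circ\lambda_{C'}$ of $G$ falls into one of four groups. Their contributions to $G(t^+)-G(t^-)$ are as follows.

1. If $C'\subset C$ for a pair $(k,C)$ that is not skipped, the total is $2\sum c_k|a_C|\ge V-2V'$.
2. If $C'\subset C$ for a skipped pair $(k,C)$, the total is at least $-2V'$.
3. If $C'$ is not fast, then $\sigma_k\circ\lambda_{C'}$ changes by at most $2h_{k^+}/h_k$. By (4), the total is at least $-T/N$.
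4. Otherwise $C'\subset S_{k+1}\setminus S_{k-1}$. Since $c_k\le2\eta\Phi_{k+2}=2\eta\sum_{i\ge k+2}c_i$,
$$\sum_kc_kM_{k+1}(S_{k+1}\setminus S_{k-1})\le2\eta\sum_ic_i\sum_{k\le i-2}M_{i-1}(S_{k+1}\setminus S_{k-1})\le4\eta V.$$
In the last step, each cluster lies in at most two of the sets $S_{k+1}\setminus S_{k-1}\subset S_{i-1}$. The total is therefore at least $-8\eta V=-V/4$.

Adding these gives $2\Omega_\infty\ge G(t^+)-G(t^-)\ge V/2-T/N$. ∎

At the coarser levels, we raise local means one level at a time.

**Lemma 10 (Raising the Mean).** *Almost surely, the following holds for all large $N$. Let $\Psi=\sum_jb_j\,\sigma_{l_j}\circ\lambda_j$ have at most $N^2$ terms, with $n_{l_j}\le N^2$ and affine $\lambda_j:[0,1]\to[0,1]$. Let $100\log N\le n_k\le N^2$, and let $B_1,B_2,\dots$ be disjoint sets of indices with $l_j=k$, containing at most $N$ indices in total.*

*Suppose that for $j\in B_s$ the map $\lambda_j$ has slope at least $h_k^{1/2}$. Suppose also that its range has distance at least $10h_k$ from $\{0,1\}$ and from the ranges of all maps of level $k$ with index outside $B_s$. Then the mean of $\Psi$ over some subinterval of length $h_k^{7/4}$ is at least*
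$$\int_0^1\Psi+\frac{\mu_k}{17}\sum_s\Big|\sum_{j\in B_s}b_j\Big|-\frac1{N^2}\sum_j|b_j| .$$

*Proof.* Normalize $\sum|b_j|=1$, and write $h=h_k$, $\rho=h^{7/4}$ and $\delta=N^{-3}$. Round $b_j$, $\lambda_j(0)$ and $\lambda_j(1)$ towards zero to multiples of $2^{-2N^2}$. This changes all quantities in the conclusion by $O(\delta)$ and preserves the hypotheses up to a factor $2$. Only $2^{O(N^4)}$ configurations remain. Fix one of them.

Write $\Psi=Y+Z$, where $Y$ collects the indices in $\bigcup B_s$. The functions $Y$ and $Z$ depend on disjoint sets of signs, and we condition on those of $Z$.

The integral $\int Y$ is a Rademacher sum whose coefficients are at most $2h^{1/2}$ in modulus and have absolute sum at most $1$. By Lemma 3, $\int Y\le\delta$ except with probability $2\exp(-c\delta^2h^{-1/2})$.

Let $u(t)$ be the mean of $Z$ over $[t,t+\rho]$ minus $\int Z$. Then $u\le2$ and $\int_0^{1-\rho}u\ge-2\rho$. Consequently the set $\{u\ge-\delta\}$ has measure at least $\delta/6$.

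For fixed $t$, the sum $Y(t')$ shares a node with $Y(t)$ only for $t'$ in a set of measure at most $8N^2h^{1/2}$. We can therefore select $\delta h^{-1/2}/(48N^2)$ points of $\{u\ge-\delta\}$ at which the values of $Y$ are independent.

Each such value is a Rademacher sum with at most $2N$ coefficients. Their absolute sum is at least $L=\sum_s|\sum_{j\in B_s}b_j|$, because different sets $B_s$ use different nodes. Lemma 4 with $n=\lfloor n_k/16\rfloor$ shows that $Y(t)\ge\mu_kL/17$ with probability at least $h^{1/4}$.

Hence some selected point has this property, except with probability $\exp(-\delta h^{-1/4}/(48N^2))$. On $[t,t+\rho]$ the function $Y$ changes by at most $2\rho/h\le\delta$. The mean of $\Psi$ there is thus at least $\int\Psi+\mu_kL/17-3\delta$.

Since $h\le N^{-100}$, both failure probabilities are at most $\exp(-N^5)$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

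*Proof of (5) for $p=\infty$.* Let $k_0$ be the least $k$ with $(K-1)n_k\ge m_*$. Then $N\le n_{k_0}\le N^2$. For $k\ge k_0$ we have $h_k\ge2^{m_*}h_{k+1}$, and therefore $M_k\le X_{k+1}$. By (1),
$$\sum_{k>k_0}c_kM_{k+1}\le\sum_kc_kX_{k+2}\le2V. \tag{9}$$
Let $\Psi$ be the part of $G$ with $k\le k_0$. Then $|G-\Psi|\le2V$.

Take $k_2\le k\le k_0$ and an interval in $I_\nu$ of length $h_{k-q}^2=h_k^{1/4}$. Rescale it to $[0,1]$, and group the terms of level $k$ according to the clusters of $\mathcal C_{k-q}$.

By (2) and (3), the grouped terms have slope at least $h_k^{3/8}$. Their ranges have the separation required in Lemma 10, since
$$\delta^2h_k^{1/8}/2-2h_k^{1/4}/\delta\ge10h_k .$$
Lemma 10 gives a subinterval, of length $h_k^2$ in the original variable, on which the mean of $\Psi$ has increased by at least
$$\tfrac1{17}c_k\mu_kM_{k-q}(\mathcal J_\nu)-2T/N^2 .$$

This length is exactly the one needed for level $k+q$. We may thus iterate along a residue class modulo $q$, for at most $N$ steps. The total increase is at most $2\operatorname{osc}_\infty(\Psi;I_\nu)$. Sum over the $q$ classes and both values of $\nu$. Together with (9) and Lemma 9, this gives
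$$\sum_{k\ge k_2}c_k\mu_kM_{k-q}\lesssim\Omega_\infty+V+T/N\lesssim\Omega_\infty+T/N .$$

By (6), the left side is at least $2^{-q}T\sum_{k\ge k_2}c_k\mu_k$. Summation by parts and $n_{k_2}\asymp\log N$ yield
$$\sum_{k\ge k_2}c_k\mu_k\ge(1-K^{-1/2})\sum_{k\ge k_2,\ n_k\le N}\phi(n_k)\sqrt{n_k/N}\gtrsim D_{N,\infty}.$$
For large $N$ the term $T/N$ is absorbed. This proves (5) and completes the proof of Theorem 5. ∎

## 4 Approximation of Barron Spaces

We now prove the two parts of Theorem 1. Bounded and unbounded domains are treated together.

### 4.1 Upper Bound

**Theorem 11 (Upper Bound).** *Let $2\le p\le\infty$, $1<r\le v$ and $\varrho\in\mathcal A^\ell_{\phi,v}$. For all $f\in\mathcal B_{\ell+r}$ and $N\ge2$,*
$$E_N(f)\lesssim D_{N,p}\,\|\langle\cdot\rangle^r\omega\|_{L^p(\mathcal U)}\,\|f\|_{\mathcal B_{\ell+r}},$$
*with a constant independent of $f$, $N$, $\omega$ and $\mathcal U$.*

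*Proof.* For bounded $N$ the zero network suffices, so let $N$ be large and $f\neq0$. Choose $\tau\ne0$ with $\hat\varrho(\tau)\ne0$. Fourier inversion gives
$$f(x)=\iint\varrho(w\cdot x+b)\operatorname{Re}\frac{|\tau|^d\hat f(\tau w)e^{-i\tau b}}{(2\pi)^{(d+1)/2}\hat\varrho(\tau)}\,db\,dw .$$
Write $r=1+3\kappa$ and
$$\psi(x;w,b)=\langle b\rangle^{1+\kappa}\langle w\rangle^{-\ell-r}\varrho(w\cdot x+b).$$
Then $f=M_f\int e\,\psi(\cdot\,;w,b)\,d\pi(e,w,b)$ for a probability measure $\pi$ on $\{\pm1\}\times\mathbb R^{d+1}$ and a number $M_f\lesssim\|f\|_{\mathcal B_{\ell+r}}$.

*Bounds on the neurons.* For $|\alpha|\le\ell$ and $z=(x,w,b)$, put
$$F(z)=\langle x\rangle^{-r}\partial_x^\alpha\psi=R(z)\,\varrho^{(|\alpha|)}(w\cdot x+b),\qquad R(z)=\langle x\rangle^{-r}\langle b\rangle^{1+\kappa}\langle w\rangle^{-\ell-r}w^\alpha .$$
Raising $\langle b\rangle\le\langle w\cdot x+b\rangle\langle w\rangle\langle x\rangle$ to the power $1+2\kappa$ gives $|R(z)|\langle w\cdot x+b\rangle^{-v}\le\langle z\rangle^{-\kappa}$. We claim that
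$$|F(z)|\lesssim\langle z\rangle^{-\kappa},\qquad|F(z)-F(z')|\lesssim\phi(n)\quad(|z-z'|\le2^{-n}). \tag{10}$$
The first bound is immediate, and it implies the second when $|z|\ge2^{n/(2r)}$. For smaller $|z|$, both $R$ and $w\cdot x+b$ change by $O(2^{-n/2})$. The second bound then follows from the modulus of continuity of $\varrho^{(\ell)}$, which the lower derivatives share by the mean value theorem.

*Stratified sampling.* Let $s=(\log N)/(8d+8)$. Split $[-2^s,2^s]^{d+1}$ into $O(N^{1/4})$ cells of diameter at most $2^{-s}$. Add the complement as one more cell, and take a copy of every cell for each sign $e$. By (10), the function $eF(x,\cdot)$ varies by $O(\phi(\log N))$ on every cell.

For each cell $Q$, take $\lfloor N\pi(Q)\rfloor$ copies of the normalized restriction of $\pi$ to $Q$. Add $O(N^{1/4})$ copies of the normalized remainder to obtain $\pi=\frac1N\sum_{j=1}^N\pi_j$. Sample $(e_j,w_j,b_j)\sim\pi_j$ independently, and set
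$$f_N=\frac{M_f}N\sum_je_j\psi(\cdot\,;w_j,b_j),\qquad Z(x)=M_f^{-1}\langle x\rangle^{-r}\partial^\alpha(f_N-f)(x).$$
Then $\mathbb EZ(x)=0$, and Lemma 3 applies to $Z(x)$ with
$$\Delta^2\lesssim N^{-2}\big(N\phi(\log N)^2+N^{1/4}\big)\lesssim D_{N,2}^2 .$$
For $p<\infty$ we get $\mathbb E|Z(x)|^p\lesssim D_{N,p}^p$. Integrating against $(\langle x\rangle^r\omega)^p$ and summing over $\alpha$ proves the claim.

*Chaining.* Let $p=\infty$. By (10), $|Z(x)|\lesssim1/N$ outside the ball of radius $N^{1/\kappa}$. Put $m_i=2^i\log N$, and let $I$ be the least index with $m_I\ge N/2$. The ball has $2^{-m_i}$-nets of cardinality $2^{O(m_i)}$.

For two points at distance $O(2^{-m_i})$, the increment of $Z$ satisfies Lemma 3 with $\Delta\lesssim\phi(m_i)/\sqrt N$. It is also deterministically $O(\phi(m_i))$. Join each $x$ to its nearest points in the nets $0,\dots,I$, using the deterministic bound for the last link. This gives
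$$\mathbb E\sup_x|Z(x)|\lesssim\frac1N+\sum_{i=0}^{I-1}\phi(m_i)\sqrt{\frac{m_i}N}+\phi(m_I)\lesssim D_{N,\infty}.$$
Summation over $\alpha$ finishes the proof. ∎

### 4.2 Lower Bound

Since $\mathcal B_{\ell+r}\subset C^{\ell+1}$, the following result contains Theorem 1(ii).

**Theorem 12 (Lower Bound).** *Let $2\le p\le\infty$. There is a compactly supported $\varrho\in\mathcal A^\ell_{\phi,v}$, depending only on $\phi$, $\ell$ and whether $p$ is finite, with the following property. Let $\mathcal U\subseteq\mathbb R^d$ be open and let $\omega$ be locally bounded away from zero. If $f\in C^{\ell+1}(\mathcal U)$ has a derivative of order $\ell+1$ that is not identically zero, then*
$$\inf_{N\ge2}E_N(f)/D_{N,p}>0 .$$

*Proof.* Let $\bar p=2$ if $p<\infty$, and $\bar p=\infty$ otherwise. Take $\sigma$ from Theorem 5 for $\bar p$. Obtain $\varrho$ by convolving $\sigma$ with the indicator function of $[0,1]$ exactly $\ell$ times. Then
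$$\varrho^{(\ell)}=\sum_{i=0}^\ell(-1)^i\binom\ell i\sigma(\cdot-i).$$
Thus $\varrho$ is compactly supported and belongs to $\mathcal A^\ell_{\phi,v}$. Moreover, if $f_N\in\Sigma_N(\varrho)$ and $|\alpha|=\ell$, then $\partial^\alpha f_N\in\Sigma_{N'}(\sigma)$ with $N'=(\ell+1)N$.

Choose $|\alpha|=\ell$, a coordinate $i$ and a closed cube $\mathcal Q\subset\mathcal U$ on which $\omega$ and $|\partial_i\partial^\alpha f|$ are bounded away from zero. Parametrize by $[0,1]$ any segment that crosses $\mathcal Q$ in the $i$-th direction. Let $u$ and $g$ be the restrictions of $\partial^\alpha f$ and $\partial^\alpha f_N$ to it. There are constants $a,A>0$, independent of the segment, such that
$$a|s-t|\le|u(s)-u(t)|\le A|s-t| .$$

Put $\epsilon=\|u-g\|_{L^{\bar p}[0,1]}$ and $\delta=(N')^{-3}$. Apply Theorem 5 to $g$, and take the norm of $L^2(\mathcal G\times\mathcal G)$ on both sides. The left side is at most $2(\epsilon+A\delta)$; for $\bar p=2$ this uses Fubini's theorem. For large $N$, the norm of $u(t_0)-u(t_1)$ is at least $a/3$. Hence
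$$\epsilon+A\delta\gtrsim D_{N',\bar p}\,(a/3-2\epsilon).$$

Since $\delta=o(D_{N',\bar p})$, we obtain $\epsilon\gtrsim aD_{N,p}$ for all large $N$, uniformly over the segments and the networks. For $p=\infty$ this is the required bound. For $p<\infty$, integrate $\epsilon^2$ over the segments and apply Hölder's inequality on $\mathcal Q$. The finitely many remaining values of $N$ follow because $E_N(f)$ is non-increasing in $N$. ∎
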